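# Scheduling-dependent critical exponents for a class of Lévy-driven controlled SDEs with vanishing safety staffing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the controlled stochastic differential equations (SDEs), driven by independent $\alpha$-stable processes with $1<\alpha<2$, that approximate multiclass many-server queues without abandonment. We ask what happens as the safety staffing $\beta$ tends to zero. Suppose that every component of the noise has negative jumps, as in the symmetric case. Under a constant control $u$, the stationary probability of no delay is then asymptotic to $C_u\beta^{\kappa(u)}$. We identify the exponent $\kappa(u)>1$ and show that it depends on $u$ unless all service rates are equal. We also characterize the limit of the rescaled invariant measure. For all stationary Markov controls with locally Lipschitz drift, two static priority rules give the extreme exponents, and the process is null recurrent at $\beta=0$. If instead the slowest class has only positive jumps, there are parameters for which, at $\beta=0$, one priority rule is recurrent and another is transient.

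## 1 Introduction

Multiclass many-server queues with heavy-tailed arrivals are approximated in the Halfin–Whitt regime by piecewise linear SDEs with $\alpha$-stable noise [2, 3, 15]. A work-conserving scheduling policy becomes a control in the drift. Without abandonment, the known ergodic properties of these equations are insensitive to the control. For symmetric noise and safety staffing $\beta>0$, Arapostathis, Hmedi, Pang and Sandrić [2] obtain the same polynomial rate of convergence for all Markov controls with locally Lipschitz drift. In [3] it is shown that the mean idleness always equals $\beta$. It is also shown there that the process is transient if $\beta<0$ and is not positive recurrent if $\beta=0$. Recurrence at $\beta=0$ is left undecided.

We ask whether this insensitivity survives as $\beta\downarrow0$. The natural quantity to examine is the *probability of no delay*, that is, the stationary probability that the queue is empty. In the classical model it vanishes linearly in $\beta$ [10], and Goldberg [8] proved a linear lower bound for $GI/GI/n$ queues under moment conditions. With heavy tails, there are bounds on the stationary queue length for a single class [9] and heavy-traffic limits for a single server [5]. We are not aware of earlier work on this limit for the multiclass stable-driven equations.

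The answer is that the control changes the exponent. Assume that every component of the noise has negative jumps. To each constant control $u$ we associate a convex function $\Lambda_u$, which is explicit for priority rules and has a unique zero $\theta(u)\in(0,1)$. We show in Theorem 5 that the probability of no delay is asymptotic to
$$C_u\,\beta^{\kappa(u)},\qquad \kappa(u):=\frac{\alpha-\theta(u)}{\alpha-1},\qquad 0<C_u<\infty .$$
Giving the lowest priority to the fastest class minimizes the exponent, and giving it to the slowest class maximizes it. These two rules are extremal, up to uniform constants, among all Markov controls with locally Lipschitz drift (Theorem 3). For symmetric noise the first exponent is $\alpha/(2\alpha-2)$. The second is strictly larger unless all service rates agree, and it can be arbitrarily close to twice the first. A change of priorities can thus almost square the probability of no delay, while the mean idleness stays the same.

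Under the same assumption, we find the limit of the rescaled invariant measure for constant controls (Theorem 4). We also prove null recurrence at $\beta=0$ for all the controls above (Theorem 2). If the slowest class has no negative jumps, recurrence itself can depend on the priority rule (Theorem 6).

The mechanism is as follows. When $\beta$ is small the workload is large, and it changes through jumps of its own size. Suppose that the backlog belongs to a slow class, and that a fast class has a large negative jump. The freed servers take up the backlog, but the fast class reclaims them before they can finish it. Some work therefore survives a jump of any size, and the amount depends on the control.

Several tools come from earlier work. Comparison with the infinite-server system is used in [6], and pathwise optimal controls for a special Brownian model are found in [4]. The function $\psi$ in Lemma 3 is taken from [1, 2]. Composing a process with the limit map of its fast flow is an idea of Katzenberger [12]. The function $\Lambda_u$ plays the role of a Lamperti exponent [13], and our use of power test functions follows the one-dimensional theory in [7].

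### 1.1 Organization of the paper

Section 2 describes the model and its basic properties. Section 3 defines the critical exponent, and Section 4 contains the drift inequalities. The limit $\beta\downarrow0$ is studied in Section 5. Section 6 treats a slowest class without negative jumps.

### 1.2 Notation

We write $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$, $e=\sum_ie_i$, and $x^\pm$ for the componentwise positive and negative parts. With service rates $\mu_i>0$, we define the *workload* and a norm by
$$W(x):=\sum_i x_i/\mu_i,\qquad \|x\|:=\sum_i|x_i|/\mu_i .$$
Balls refer to this norm, and $\mathcal B$ is the open unit ball. We write $|\cdot|_1$ for the $\ell^1$ norm and $\pi(f)=\int f\,d\pi$. The class $\mathcal D$ consists of the $C^2$ functions with bounded first and second derivatives.

We fix a convex $\psi\in C^2(\mathbb R)$ with $\psi=-\frac12$ on $(-\infty,-1]$, $\psi(t)=t$ for $t\ge0$, and $\psi''>0$ on $(-1,0)$; see [2, Definition 1].

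Positive constants $c,C$ may depend on the model parameters, on auxiliary exponents, and on a constant control when one is fixed. They never depend on $x$, on $\beta$, or on a Markov control $v$. We write $f\asymp g$ if $cg\le f\le Cg$.

## 2 The model

For $\beta\in[0,1]$ we consider the SDE
$$dX_t=\Bigl(b\bigl(X_t,v(X_t)\bigr)-\frac\beta m Me\Bigr)dt+dA_t \tag{1}$$
under the following standing hypotheses.

**(A1)** $M=\operatorname{diag}(\mu_1,\dots,\mu_m)$ with $0<\mu_1\le\dots\le\mu_m$. The control takes values in $\Delta:=\{u\ge0:\langle e,u\rangle=1\}$, and
$$b(x,u):=-M\bigl(x-\langle e,x\rangle^+u\bigr).$$

**(A2)** The components of $A$ are independent $\alpha$-stable processes with mean zero and $\alpha\in(1,2)$. The $i$th component has Lévy density $\xi_i^{\pm}|y|^{-1-\alpha}$ on $\{\pm y>0\}$, where $\xi_i^++\xi_i^->0$.

Theorems 1–5 also use the following hypothesis. The lemmas do not.

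**(A3)** $\xi_i^->0$ for all $i$.

If $\xi_i^+=\xi_i^-$, then (1) is the model of [2] without abandonment, and (A3) holds. We allow asymmetry because long gaps between arrivals produce negative jumps [9, 16], while large batches produce positive ones [11]. We set $c_i^\pm:=\xi_i^\pm\mu_i^{-\alpha}$.

The total queue is $\langle e,x\rangle^+$, and it is empty on $\mathcal K_-:=\{x:\langle e,x\rangle\le0\}$. The constant control $e_k$ gives class $k$ the lowest priority. We let $\mathfrak U$ be the class of measurable $v:\mathbb R^m\to\Delta$ for which $b(x,v(x))$ is locally Lipschitz. For $v\in\mathfrak U$, equation (1) can be solved path by path and defines a $C_b$-Feller strong Markov process. With $\nu$ the Lévy measure of $A$, its generator is
$$\mathcal A^v_\beta f=\Bigl\langle b(x,v(x))-\frac\beta mMe,\nabla f\Bigr\rangle+\mathfrak If,\qquad \mathfrak If(x):=\int\bigl[f(x+y)-f(x)-\langle y,\nabla f(x)\rangle\bigr]\nu(dy).$$
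If $f\in\mathcal D$, then $\mathfrak If$ is bounded and continuous. We denote the resolvent kernel by $\mathcal R^v_\beta:=\int_0^\infty e^{-t}P_t\,dt$.

Let $Y$ solve $dY_t=-(MY_t+\frac\beta mMe)\,dt+dA_t$ with $Y_0=X_0$. Then $D:=X-Y$ satisfies $D_0=0$ and, with $U_t=v(X_t)$,
$$\dot D_t=-MD_t+\langle e,Y_t+D_t\rangle^+MU_t. \tag{2}$$

**Lemma 1.** *Let $Y$ be any càdlàg path and $U$ any measurable $\Delta$-valued function, and let $D$ solve (2) with $D_0\ge0$. Let $D^k$ solve (2) with $U\equiv e_k$ and $D^k_0=W(D_0)\mu_ke_k$. Then $D_t\geq0$, $W(D_t^k)$ is nonincreasing in $k$, and*
$$W(D^m_t)\le W(D_t)\le W(D^1_t)\qquad\forall\,t\ge0 .$$

*Proof.* Nonnegativity follows from variation of constants. With $S=\langle e,Y\rangle$, the function $V=W(D)$ satisfies
$$\dot V=-\langle e,D\rangle+(S+\langle e,D\rangle)^+=\max\{S,-\langle e,D\rangle\},$$
and $\mu_1V\le\langle e,D\rangle\le\mu_mV$. Since $D^k$ remains a multiple of $e_k$, the function $V^k=W(D^k)$ solves $\dot V^k=\max\{S,-\mu_kV^k\}$. The comparison theorem for scalar ODEs gives the result. ∎

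In particular, among solutions of (1) with the same noise and initial state, $e_m$ minimizes the workload pathwise and $e_1$ maximizes it.

**Lemma 2.** *Let $B$ be bounded. Let $E$ be either a nonempty open set or a subset of $\mathcal K_-$ of positive Lebesgue measure.*

(a) *$\inf_{x\in B}\mathcal R^v_\beta(x,E)>0$. If $E$ is open, this holds uniformly in $v\in\mathfrak U$ and $\beta\in[0,1]$.*

(b) *Almost surely on the event $\{\liminf_{t\to\infty}\|X_t\|<\infty\}$, the process spends infinite time in $E$.*

(c) *$\mathcal R_\beta^v(x,\partial\mathcal K_-)=0$ for all $x$.*

*Proof.* (a) A real Lévy process of unbounded variation stays in $(-\epsilon,\epsilon)$ during any bounded time interval with positive probability [17]. Hence $A$ stays close to any piecewise linear path starting at $0$ with positive probability.

Suppose that $E$ contains the ball of radius $3\epsilon$ about $x_0$. By a finite covering we may take $B$ to be the ball of radius $\epsilon$ about some $x_1$. Consider the event that $A_t$ is within $\epsilon$ of $\min\{t/t_0,1\}(x_0-x_1)$ on $[0,2t_0]$. If $t_0$ is small, then on this event the drift contributes less than $\epsilon$, uniformly in $v$ and $\beta$, by linear growth. Thus $X_t\in E$ on $[t_0,2t_0]$.

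Next let $E\subset\mathcal K_-$, and let $x_0$ be a Lebesgue density point of $E$ in the interior of $\mathcal K_-$. Started at $x_0$, the variable $Y_t$ has the law of $x_0+O(t)+\Sigma_tA_1$, where $\Sigma_t$ is diagonal with entries asymptotic to $t^{1/\alpha}$ as $t\downarrow0$. Since $A_1$ has a density and $t=o(t^{1/\alpha})$, we get $\mathbb P_{x_0}(Y_t\in E)\to1$. Moreover, $\mathbb P_x(Y_t\in E)$ is continuous in $x$, and $X=Y$ until $Y$ leaves $\mathcal K_-$. So for some small $t$ we have $P_t(\cdot,E)\ge\frac12$ on a neighborhood $O$ of $x_0$. It follows that $\mathcal R^v_\beta(x,E)\ge\frac12e^{-t}\mathcal R^v_\beta(x,O)$.

(b) From any ball, $X$ remains in a larger ball for one unit of time with probability bounded below. By the conditional Borel–Cantelli lemma, on the given event it spends infinite time in some ball. Sample $X$ at the times of an independent unit-rate Poisson process. The resulting chain has kernel $\mathcal R^v_\beta$ and visits that ball infinitely often. By (a) it visits $E$ infinitely often, which implies the claim.

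(c) Let $T=\{t:\langle e,X_t\rangle=0\}$. On $[t,t+\epsilon]$ the drift contributes $O(\epsilon)$, while the increment of $\langle e,A\rangle$ has the law of $\epsilon^{1/\alpha}\langle e,A_1\rangle$. Hence $\mathbb P(t\in T,\ t+\epsilon\in T)\to0$ as $\epsilon\downarrow0$. By continuity of translations in $L^1$,
$$\int_0^\infty e^{-t}\mathbb 1_T(t)\mathbb 1_T(t+\epsilon)\,dt\to\int_0^\infty e^{-t}\mathbb 1_T(t)\,dt .$$
Taking expectations completes the proof. ∎

The next lemma gives a tail bound with explicit dependence on $\beta$.

**Lemma 3.** *Let $v\in\mathfrak U$.*

(a) *If $\pi$ is an invariant probability measure, $f\in\mathcal D$, and $\mathcal A^v_\beta f\le g$ with $g$ bounded, then $\pi(g)\ge0$.*

(b) *If $\beta>0$, there is a unique invariant probability measure $\pi^v_\beta$. It is the weak limit of $\frac1T\int_0^TP_t(x,\cdot)\,dt$ for every $x$, and*
$$\pi^v_\beta\bigl(\|x^+\|>\ell\bigr)\le C\beta^{-1}\ell^{1-\alpha}\qquad\forall\,\ell>0. \tag{3}$$

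*Proof.* (a) Itô's formula gives $f(X_t)-f(X_0)\le\int_0^tg(X_s)\,ds+Z_t$, where $Z$ is a martingale whose jumps are at most a constant multiple of those of $A$. Splitting the jumps at size $R$ gives $\mathbb E|Z_t|\le C_R\sqrt t+CtR^{1-\alpha}$, so $Z_t/t\to0$ in $L^1$. If $X_0\sim\pi$, then $(f(X_t)-f(X_0))/t\to0$ in probability. The claim follows because $t^{-1}\int_0^tg(X_s)\,ds$ is bounded and has mean $\pi(g)$.

(b) Let $\Psi(x)=\sum_i\psi(x_i)/\mu_i$, so that $\|x^+\|-C\le\Psi(x)\le\|x^+\|$. We have
$$\langle b(x,u),\nabla\Psi\rangle\le\langle e,x\rangle^+-\sum_ix_i\psi'(x_i),\qquad \sum_ix_i\psi'(x_i)\ge\max\{\langle e,x\rangle,\langle e,x^+\rangle-m\}.$$
Thus, on $\{\Psi\ge m/\mu_1\}$, we have $\langle b,\nabla\Psi\rangle\le0$ and $\langle Me,\nabla\Psi\rangle\ge1$. Put $K=1+m/\mu_1$ and $f(x)=\ell\,\psi(\Psi(x/\ell)-K)$. By the homogeneity of $b$ and $\nu$,
$$\mathcal A^v_\beta f\le-\frac\beta m\mathbb 1_{\{\Psi(x/\ell)\ge K\}}+C\ell^{1-\alpha}.$$
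Since $f$ is bounded below, the time averages satisfy (3) in the limit $T\to\infty$. They are tight, because $X\ge Y$ and the laws of $Y_t$ are tight. Their limit points are invariant by the Feller property. Uniqueness follows from the irreducibility in Lemma 2(a). ∎

## 3 The critical exponent

A *fluid path* is a solution of $\dot x_t=b(x_t,U_t)$ with $U$ measurable and $\Delta$-valued. For $u\in\Delta$ we define
$$a_u:=\frac{u}{W(u)},\qquad N_u(x):=\bigl|x-\langle e,x\rangle^+u\bigr|_1,\qquad\mathcal C:=\{x:\mu_m\|x^-\|\le\mu_1W(x)\}.$$

**Lemma 4.**

(a) *Along every fluid path, $\frac d{dt}W(x_t)=\langle e,x_t\rangle^-$ and $\|x_t^-\|\le e^{-\mu_1t}\|x_0^-\|$.*

(b) *If $U\equiv u$, then $N_u(x_t)\le e^{-\mu_1t}N_u(x_0)$, and $x_t\to H_u(x_0)a_u$ for a function $H_u\ge W^+$. This function is jointly continuous in $(u,x)$. In $x$ it is positively homogeneous, nondecreasing and $1$-Lipschitz, and it equals $W$ on $\mathcal C$.*

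(c) *$H_{e_1}$ is nonincreasing along every fluid path. If $a\ge0$ and $W(a)=1$, then for all $u$ and $y$,*
$$H_{e_m}(a_{e_m}+y)\le H_u(a+y)\le H_{e_1}(a_{e_1}+y).$$

*Proof.* (a) This follows from $W(b(x,u))=\langle e,x\rangle^-$ and $b(x,u)\ge-Mx$.

(b) Let $z=x-\langle e,x\rangle^+u$. Then $\dot x=-Mz$ and, almost everywhere,
$$\dot z=-Mz+\mathbb 1_{\{\langle e,x\rangle>0\}}\langle e,Mz\rangle u .$$
When $\langle e,x\rangle>0$ we have $\langle e,z\rangle=0$, and so $|\langle e,Mz\rangle|\le\sum_i(\mu_i-\mu_1)|z_i|$. Hence $\frac d{dt}|z|_1\le-\mu_1|z|_1$. Thus $x_t$ converges, locally uniformly in $(u,x_0)$, to a point of $\{N_u=0\}=\mathbb R_+a_u$. This gives continuity and homogeneity, and $H_u\ge W^+$ by (a).

For two such paths, $d=M^{-1}(x-x')$ solves $\dot d=-Md+\varsigma_t\langle e,Md\rangle u$ with $\varsigma_t\in[0,1]$. This linear system preserves nonnegativity and does not increase $|d|_1$. So $H_u$ is nondecreasing and $1$-Lipschitz. Finally, $\mathcal C$ is invariant by (a). On $\mathcal C$ we have $\langle e,x\rangle\ge\mu_1W(x)-\mu_m\|x^-\|\ge0$, so $W$ stays constant.

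(c) For the inequalities, apply Lemma 1 with $Y_t=e^{-Mt}y$ and $D_0=a$, and let $t\to\infty$. For the first claim, continue a given path after time $t$ with the control $e_1$. Its limiting workload is $H_{e_1}(x_t)$. By Lemma 1 with $D_0=0$, this is at most $H_{e_1}(x_0)$. ∎

**Definition 1.** For $u\in\Delta$ and $0<s<\alpha$, let
$$\Phi_u(y):=H_u(a_u+y),\qquad\Lambda_u(s):=\int\bigl[\Phi_u(y)^s-1-sW(y)\bigr]\nu(dy).$$

Thus $\Phi_u(y)$ is the work that remains when a unit backlog is hit by a jump $y$ and then relaxes. We have $\Phi_u(y)\le1+\|y\|$, and $\Phi_u=1+W$ on a ball that does not depend on $u$. Hence $\Lambda_u$ is finite and convex, and it extends analytically to $0<\operatorname{Re}s<\alpha$.

For priority rules these functions are explicit. For $\lambda,z>0$, set
$$\phi_\lambda(z):=\begin{cases}(1-z)^+,&\lambda\le1\ \text{ or }\ \lambda z\le1,\\[2pt] (1-\lambda^{-1})(\lambda z)^{-1/(\lambda-1)},&\text{otherwise.}\end{cases}$$
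We claim that $\Phi_{e_k}(-z\mu_ie_i)=\phi_\lambda(z)$ with $\lambda=\mu_i/\mu_k$. By the proof of Lemma 1, the left side equals $\lim_{t\to\infty}V_t$, where
$$\dot V_t=-\mu_k\min\{\lambda z_t,V_t\},\qquad V_0=1,\qquad z_t=ze^{-\mu_it}.$$
There are three cases.

- If $z\le\min\{1,1/\lambda\}$, then $V_t=1-z+z_t$.
- If $\lambda\le1<z$, the limit is $0$ by monotonicity in $z$.
- If $\lambda>1$ and $\lambda z>1$, then $V_t=e^{-\mu_kt}$ until $V_t=\lambda z_t$, which happens at the level $(\lambda z)^{-1/(\lambda-1)}$. Afterwards $V_t-z_t$ is constant.

This proves the claim. By ODE comparison, $\phi_\lambda$ is nondecreasing in $\lambda$. We obtain
$$\Lambda_{e_k}(s)=\sum_i\int_0^\infty\Bigl(c_i^+\bigl[(1+z)^s-1-sz\bigr]+c_i^-\bigl[\phi_{\mu_i/\mu_k}(z)^s-1+sz\bigr]\Bigr)\frac{dz}{z^{1+\alpha}}. \tag{4}$$
For $k=m$ these are beta integrals. With $c^\pm=\sum_ic_i^\pm$,
$$\Lambda_{e_m}(s)=\Gamma(-\alpha)\Bigl(c^+\frac{\Gamma(\alpha-s)}{\Gamma(-s)}+c^-\frac{\Gamma(1+s)}{\Gamma(1+s-\alpha)}\Bigr). \tag{5}$$

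**Theorem 1.** *Assume (A3).*

(a) *$\Lambda_u$ has exactly one zero $\theta(u)$ in $(0,\alpha)$, and $\theta(u)<1$. It is negative to the left of this zero and positive to the right.*

(b) *The range of $\theta$ on $\Delta$ is $[\theta(e_1),\theta(e_m)]$, and $\theta(e_k)<\theta(e_j)$ whenever $\mu_k<\mu_j$.*

(c) *$\theta(e_m)=\alpha/2$ for symmetric noise, and $\theta(e_m)=\alpha-1$ if there are no positive jumps.*

(d) *Let $m=2$ and fix the $c_i^\pm$. As $\mu_2/\mu_1\to\infty$, we have $\theta(e_1)\to0$, while $\theta(e_2)$ does not change.*

*Proof.* (a) Since $\Phi_u\ge(1+W)^+$, we have $\Lambda_u(1)>0$. By Lemma 4(c), $\Phi_u(-z\mu_1e_1)\le\phi_1(z)=0$ for $z\ge1$. Hence $\Lambda_u(0+)=-\nu(\Phi_u=0)<0$, and the claim follows by convexity.

(b) Lemma 4(c) gives $\Lambda_{e_m}\le\Lambda_u\le\Lambda_{e_1}$. By dominated convergence $\Lambda_u(s)$ is continuous in $u$, and hence so is $\theta$. If $\mu_k<\mu_j$, then $\phi_{\mu_i/\mu_k}\ge\phi_{\mu_i/\mu_j}$, with strict inequality when $i=j$ and $z>1$. Thus $\Lambda_{e_k}>\Lambda_{e_j}$.

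(c) This follows from (5).

(d) We have $\phi_\lambda\uparrow1$ as $\lambda\uparrow\infty$, and $\int_0^1z^{-\alpha}dz=\infty$. By monotone convergence in (4), $\Lambda_{e_1}(s)\to\infty$ for each $s\in(0,1)$. By (5), $\Lambda_{e_2}$ does not change. ∎

## 4 Drift inequalities

We treat two cases together.

- **Case (C), a constant control $u$.** Here $v\equiv u$, $N=N_u$, $H=H_u$ and $\Lambda=\Lambda_u$.
- **Case (G), general controls.** Here $v\in\mathfrak U$ is arbitrary, $N(x)=\|x^-\|$, $H=H_{e_1}$ and $\Lambda=\Lambda_{e_1}$.

Define
$$r(x):=1+\|x\|,\qquad w(x):=1+W(x)^+,\qquad\rho(x):=N(x)/r(x).$$
Then $w\le r$, $\rho$ is bounded, and $\|x^-\|\le CN$. Since $\|x\|=W(x)+2\|x^-\|$, we have $r\asymp w+N$. Comparing $x$ with $\langle e,x\rangle^+u$ or with $x^+$, we find $a=a(x)\ge0$ with $W(a)=1$ such that
$$\|x-w(x)a\|\le C(1+N(x)). \tag{6}$$
In case (C) we take $a=a_u$.

Let $\tilde f=f*\eta$, where $\eta$ is a smooth even probability density supported in $\frac12\mathcal B$. Suppose that $f$ has Lipschitz constant $K$ on $x+\mathcal B$. Since $b(\cdot,u)$ is Lipschitz uniformly in $u$, at the point $x$ we have
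$$|\tilde f-f|+|\nabla\tilde f|+|\nabla^2\tilde f|+\bigl|\langle b(\cdot,u),\nabla\tilde f\rangle-\langle b(\cdot,u),\nabla f\rangle*\eta\bigr|\le CK. \tag{7}$$

The first test function controls the time spent away from the fluid equilibria.

**Lemma 5.** *For $\delta\in(0,1)$, let $\chi_\delta$ be the mollification of $\chi:=N^2(w+N)^{\delta-2}$. Then $\chi_\delta\in\mathcal D$, and in both cases*
$$\mathcal A^v_\beta\chi_\delta\le-c\rho^2r^\delta+Cr^{\delta-\alpha}.$$

*Proof.* As a function of $(w,N)$, $\chi$ is nonincreasing in $w$ and satisfies $N\partial_N\chi\ge\delta\chi$. By Lemma 4, $\chi(x_t)\le e^{-\delta\mu_1t}\chi(x_0)$ along the fluid paths allowed in each case. Hence $\langle b(\cdot,u),\nabla\chi\rangle\le-\delta\mu_1\chi$ almost everywhere, for each allowed $u$.

Since $|\nabla\chi|\le CNr^{\delta-2}$, we may use (7) with $K=C(1+N)r^{\delta-2}$. So the first-order part of $\mathcal A_\beta^v\chi_\delta$ is at most $-\delta\mu_1\chi+CK$. The gradient bound and $0\le\chi_\delta\le Cr^\delta$ also give
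$$|\chi_\delta(x+y)-\chi_\delta(x)|\le C\|y\|\,r(x)^{\delta-1}\qquad\forall\,y. \tag{8}$$
The integrand of $\mathfrak I\chi_\delta(x)$ is bounded by

- $CK\|y\|^2$ when $\|y\|\le\frac12$;
- $C\|y\|(1+N+\|y\|)r^{\delta-2}$ when $\frac12<\|y\|\le r/2$;
- $C\|y\|r^{\delta-1}$ when $\|y\|>r/2$.

Therefore $\mathfrak I\chi_\delta\le CK+Cr^{\delta-\alpha}$. Finally, $K\le\epsilon\chi+C_\epsilon r^{\delta-2}$ for every $\epsilon>0$, and $\chi\asymp\rho^2r^\delta$. ∎

Let $h:=1+\tilde H$, and note that $w\le h\le 2r$. For $s\in(0,1]$ put $\delta(s):=(2-\alpha)s<s$.

**Lemma 6.** *For $s\in(0,1]$ we have $h^s\in\mathcal D$ and*
$$\mathcal A_\beta^vh^s=\Lambda(s)w^{s-\alpha}-\beta sw^{s-1}+\mathcal E_s,\qquad \mathcal E_s\le C\bigl(\rho^2+r^{\delta(s)-\alpha}\bigr).$$
*In case (C) the same bound holds for $|\mathcal E_s|$. In both cases it holds for $\bigl|\frac1m\langle Me,\nabla h^s\rangle-sw^{s-1}\bigr|$.*

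*Proof.* Let $\mathcal G=\{\rho\le\rho_0,\ r\ge r_0\}$. Choose $\rho_0,c_0$ small and $r_0$ large, so that for $x\in\mathcal G$ we have $w\asymp r$, and the balls of radius $c_0r+1$ about $x$ and about $wa$ lie in $\mathcal C$. Since $H=W$ on $\mathcal C$ and $H$ is Lipschitz, (6) gives, for $x\in\mathcal G$,
$$\begin{aligned}&h(x+y)=w+W(y)=H(wa+y)&&\text{if }\|y\|\le c_0r,\\ &|h(x+y)-H(wa+y)|\le C(1+N)&&\text{for all }y.\end{aligned} \tag{9}$$
Here $w$, $r$ and $N$ are evaluated at $x$. It follows that on $\mathcal G$,
$$\langle b,\nabla h\rangle=\langle e,x\rangle^-=0,\qquad\tfrac1m\langle Me,\nabla h^s\rangle=sw^{s-1}.$$
Using $|p^s-q^s|\le|p-q|^s$ and the homogeneity of $H$ and $\nu$, we also get
$$\mathfrak Ih^s(x)=w^{s-\alpha}\int\bigl[H(a+y)^s-1-sW(y)\bigr]\nu(dy)+O\bigl((1+N)^sr^{-\alpha}\bigr).$$
The integral equals $\Lambda(s)$ in case (C). It is at most $\Lambda(s)$ in case (G), by Lemma 4(c). Young's inequality gives
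$$N^sr^{-\alpha}=\rho^sr^{s-\alpha}\le\rho^2+r^{2(s-\alpha)/(2-s)}\le\rho^2+r^{\delta(s)-\alpha}.$$
This proves the lemma on $\mathcal G$.

Off $\mathcal G$ we have $\rho^2+r^{-\alpha}\ge c$, so it suffices to bound each term by a constant. By Lemma 4, $\langle b(\cdot,u),\nabla H\rangle$ vanishes almost everywhere in case (C), and it is nonpositive in case (G). By (7), $\langle b,\nabla h^s\rangle$ is therefore bounded in case (C) and bounded above in case (G). All other terms are bounded. ∎

**Theorem 2.** *Assume (A3), and let $\beta=0$. Under every $v\in\mathfrak U$, the process is null Harris recurrent.*

*Proof.* Work in case (G), and choose $s\in(0,1)$ with $\Lambda(s)<0$. For large $K$, the function $f=h^s+K\chi_{\delta(s)}$ satisfies
$$\mathcal A^v_0f\le\Lambda(s)w^{s-\alpha}+Cr^{\delta(s)-\alpha},$$
which is negative outside a ball. Considering $N\le w$ and $N>w$ separately shows that $f(x)\to\infty$ as $\|x\|\to\infty$. A nonnegative supermartingale cannot tend to infinity, so $\liminf_{t\to\infty}\|X_t\|<\infty$ almost surely. Harris recurrence follows from Lemma 2(b).

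Suppose that $\pi$ is an invariant probability measure. Since $\mathcal A_0^vW=\langle e,x\rangle^-$, Lemma 3(a) applied to $-W$ gives $\pi(\min\{\langle e,x\rangle^-,1\})=0$. This contradicts Lemma 2(a). ∎

## 5 Asymptotics under vanishing safety staffing

In this section $\beta\in(0,1]$, and we put
$$L:=\beta^{-1/(\alpha-1)},\qquad\kappa(u):=\frac{\alpha-\theta(u)}{\alpha-1}.$$
Thus $\beta=L^{1-\alpha}$ and $\beta^{\kappa(u)}=L^{\theta(u)-\alpha}$.

**Theorem 3.** *Assume (A3).*

(a) *For each $u\in\Delta$, we have $\pi^u_\beta(\mathcal K_-)\asymp\beta^{\kappa(u)}$.*

(b) *There are constants $c,C>0$ such that*
$$c\,\beta^{\kappa(e_1)}\le\pi^v_\beta(\mathcal K_-)\le C\beta^{\kappa(e_m)}\qquad\forall\,v\in\mathfrak U,\ \beta\in(0,1].$$

*Proof.* Write $\pi=\pi_\beta^v$ and $q=\pi(\mathcal B)$, and let $\theta$ be the zero of $\Lambda$. Lemmas 3(a) and 5, with a truncation of $\rho^2r^\delta$, give
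$$\pi(\rho^2r^\delta)\le C\pi(r^{\delta-\alpha}),\qquad0<\delta<1. \tag{10}$$
Together with Lemma 6, this yields
$$\beta s\,\pi(w^{s-1})-\Lambda(s)\,\pi(w^{s-\alpha})\le C\pi(r^{\delta(s)-\alpha}),\qquad0<s\le1. \tag{11}$$
In case (C), the same bound holds for the absolute value of the left side.

By Lemma 2(a), $\pi(B)\asymp q$ for every fixed ball $B$. Hence, for every $\epsilon>0$,
$$\pi(r^{\delta(s)-\alpha})\le\epsilon\,\pi(w^{s-\alpha})+C_\epsilon q. \tag{12}$$
On $\mathcal K_-$ we have $\|x\|\le C\|x^-\|\le CN$, and therefore
$$\mathbb 1_{\mathcal K_-}\le C(\rho^2+r^{-2}). \tag{13}$$

*Step 1: the lower bound in both cases.* If $0<s<\theta$, then $\Lambda(s)<0$, and (10)–(12) give
$$\pi(w^{s-\alpha})+\pi(\rho^2r^s)\le Cq. \tag{14}$$
With (13) and Lemma 2(a), this shows that $\pi(\mathcal K_-)\asymp q$. Taking $s=\theta$ in (11), and using (14) with $s=\delta(\theta)$, we get $\beta\pi(w^{\theta-1})\le Cq$. By (3), $\pi(w\le CL)\ge\frac12$. Hence
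$$q\ge c\beta L^{\theta-1}=cL^{\theta-\alpha}.$$
This proves the lower bounds in (a) and (b).

*Step 2: a reverse inequality in case (C).* Fix $s_0\in(\delta(\theta),\theta)$, and let $G=h^\theta-h^{s_0}-K\chi_{\delta(\theta)}$ with $K$ large. By Lemmas 5 and 6,
$$\mathcal A^u_\beta G\ge|\Lambda(s_0)|w^{s_0-\alpha}-Cr^{\delta(\theta)-\alpha}-\beta w^{\theta-1}.$$
So $\mathcal A^u_\beta G\ge-\beta w^{\theta-1}$ outside a ball $B$, centered at $0$, that does not depend on $\beta$.

Choose $K'>1+\sup_BG$ and set $f=\psi(G-K')\in\mathcal D$. Since $\psi'(G-K')$ lies in $[0,1]$ and vanishes on $B$,
$$\mathcal A^u_\beta f\ge J-\beta w^{\theta-1}\quad\text{on }\mathbb R^m,\qquad J:=\mathfrak If-\psi'(G-K')\,\mathfrak IG .$$
The function $J$ is bounded, continuous and independent of $\beta$. It is nonnegative because $\psi$ is convex.

Since $G(ta_u)\to\infty$ as $t\to\infty$, there is a point at which $G\in(K'-1,K')$ and $\nabla G\ne0$. At this point $J>0$, because $\psi''>0$ on $(-1,0)$ and every coordinate has arbitrarily small jumps. Lemmas 2(a) and 3(a) now give
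$$q\le C\pi(J)\le C\beta\,\pi(w^{\theta-1}). \tag{15}$$

*Step 3: the upper bound in case (C).* Let $s\in(\theta,1]$, so that $\Lambda(s)>0$. Distinguishing $w\le\epsilon L$ from $w>\epsilon L$, we have
$$\beta w^{s-1}\le\epsilon^{\alpha-1}w^{s-\alpha}+\epsilon^{s-1}L^{s-\alpha}.$$
So the two-sided form of (11), together with (12), gives
$$\pi(w^{s-\alpha})\le C(L^{s-\alpha}+q). \tag{16}$$
Now take $s=\min\{1,\theta+\alpha-1\}$. Distinguishing $w\ge L$ from $w<L$, we have
$$\beta w^{\theta-1}\le L^{\theta-\alpha}+L^{\theta-s}w^{s-\alpha}.$$
By (15) and (16), $q\le CL^{\theta-\alpha}+CL^{\theta-s}q$. Hence $q\le CL^{\theta-\alpha}$ for large $L$. For bounded $L$ this is trivial, and (a) follows.

*Step 4: the upper bound in (b).* Fix $0<s<\theta(e_m)$. In case (G), (10) and (13) give $\pi^v_\beta(\mathcal K_-)\le C\pi_\beta^v(w^{s-\alpha})$. The function $w^{s-\alpha}$ is a bounded, continuous, nonincreasing function of the workload. By Lemmas 1 and 3(b),
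$$\pi_\beta^v(w^{s-\alpha})\le\pi_\beta^{e_m}(w^{s-\alpha}).$$
By (14) and Step 3 with $u=e_m$, the right side is at most $C\beta^{\kappa(e_m)}$. ∎

We next describe the invariant measure on the scale $L$.

**Theorem 4.** *Assume (A3), and let $u\in\Delta$ and $\theta=\theta(u)$. There is a unique law of a random variable $\mathsf W_u\in(0,\infty)$ that has finite moments of all orders in $(\theta-\alpha,\alpha-1)$ and satisfies*
$$\Lambda_u(s)\,\mathbb E\,\mathsf W_u^{\,s-\alpha}=s\,\mathbb E\,\mathsf W_u^{\,s-1},\qquad\theta<s<\alpha. \tag{17}$$
*If $X^\beta$ has law $\pi_\beta^u$, then $\beta^{1/(\alpha-1)}X^\beta\Rightarrow\mathsf W_ua_u$ as $\beta\downarrow0$.*

*Proof.* We work in case (C). By (3), (16) and $q\le CL^{\theta-\alpha}$, the moments $\pi((w/L)^p)$ are bounded in $\beta$ for each $p\in(\theta-\alpha,\alpha-1)$. So $w/L$ is tight in $(0,\infty)$, and these moments converge along any weakly convergent subsequence.

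For $s\in(\theta,1]$, multiply the two-sided form of (11) by $L^{\alpha-s}$ and use (12). This gives
$$\bigl|s\,\pi\bigl((w/L)^{s-1}\bigr)-\Lambda(s)\,\pi\bigl((w/L)^{s-\alpha}\bigr)\bigr|\le C\epsilon+C_\epsilon L^{\theta-s}.$$
Every limit point therefore satisfies (17) on $(\theta,1]$, and by analyticity on the whole strip $\theta<\operatorname{Re}s<\alpha$. By (14), $\pi(\rho^2)\to0$, so $N/w\to0$ in probability. In view of (6), it remains only to prove uniqueness.

Let $g(s)=(s-\alpha)\Lambda(s)/s$, $\tau=(\alpha-1)/2$ and $s_*=1+\tau$. We first show that
$$\operatorname{Re}g(s_*+it)\le g(s_*)<0\qquad\forall\,t\in\mathbb R. \tag{18}$$
The function $\Lambda$ is a nonnegative combination of the integrals
$$I(s)=\int_0^\infty\bigl[\phi(z)^s-1-s\varepsilon z\bigr]\frac{dz}{z^{1+\alpha}},\qquad\phi(z)=\Phi_u(\varepsilon z\mu_je_j),\quad\varepsilon=\pm1,\quad 1\le j\le m .$$
For $1<\operatorname{Re}s<\alpha$, integration by parts gives $\alpha I(s)=s\int_0^\infty(\phi^{s-1}\phi'-\varepsilon)z^{-\alpha}dz$. Hence
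$$\frac{s-\alpha}{s}I(s)=\int_0^\infty\bigl[\phi^{s-1}(\phi-z\phi')-1-(s-1)\varepsilon z\bigr]\frac{dz}{z^{1+\alpha}} .$$
By Lemma 4(b), $\phi(z)/z=H_u(a_u/z+\varepsilon\mu_je_j)$ is nonincreasing, so $\phi-z\phi'\ge0$. Since $\operatorname{Re}\phi^{s-1}\le\phi^{\operatorname{Re}s-1}$, the first inequality in (18) follows. The second holds because $\theta<s_*<\alpha$.

Now let $\mathsf W$ and $\mathsf W'$ be two solutions, and put
$$d(z)=\frac{\mathbb E\,\mathsf W^z-\mathbb E\,(\mathsf W')^z}{z},\qquad k(z)=z\,d(z)\,d(-z).$$
The function $k$ is odd and analytic in a neighborhood of the strip $|\operatorname{Re}z|\le\tau$. In this strip it is $O(1/|z|)$ at infinity. Shifting the contour to the imaginary axis gives
$$\lim_{T\to\infty}\int_{-T}^Tk(\tau+it)\,dt=0 .$$
On the other hand, (17) with $s=1+z$ gives $z\,d(z)=g(1+z)\,d(z-2\tau)$. On the line $\operatorname{Re}z=\tau$ we have $z-2\tau=-\bar z$, so
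$$k(z)=g(1+z)\,|d(-z)|^2 .$$
Taking real parts and using (18), we find that $d$ vanishes on a vertical line. Hence the two laws coincide. ∎

**Remark 1.** Letting $s\downarrow\theta$ in (17) shows that, for $p>0$, $\mathbb E\,\mathsf W_u^{-p}<\infty$ if and only if $p<\alpha-\theta(u)$. Controls with different exponents therefore have different limits.

For example, suppose that there are no positive jumps. By (5) and (17), $\mathsf W_{e_m}$ is exponential with mean $(c^-\Gamma(-\alpha))^{1/(\alpha-1)}$. If $\mu_k<\mu_m$, then $\mathbb E\,\mathsf W_{e_k}^{-1}<\infty$, so $\mathsf W_{e_k}$ is not exponential.

We can now sharpen Theorem 3(a).

**Theorem 5.** *Assume (A3), and let $u\in\Delta$. As $\beta\downarrow0$, the measures $\beta^{-\kappa(u)}\pi^u_\beta$ converge vaguely to a nonzero Radon measure $\sigma_u$ that is invariant for $\mathcal R_0^u$. Moreover,*
$$\lim_{\beta\downarrow0}\beta^{-\kappa(u)}\,\pi^u_\beta(\mathcal K_-)=\sigma_u(\mathcal K_-)=:C_u\in(0,\infty).$$

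*Proof.* Work in case (C), and let $\sigma_\beta=L^{\alpha-\theta}\pi^u_\beta$. Fix $s\in(\delta(\theta),\theta)$ and put $\omega=r^{s-\alpha}+\rho^2r^s$. By the proof of Theorem 3, $\sigma_\beta(\omega)\le C$ and $\sigma_\beta(\mathcal B)\ge c$. So every sequence $\beta\downarrow0$ has a subsequence along which $\sigma_\beta$ converges vaguely to some $\sigma\ne0$. Along it, $\sigma_\beta(f)\to\sigma(f)$ for every $\sigma$-a.e. continuous $f$ satisfying
$$|f|\le C\bigl(\rho^2+r^{\delta(\theta)-\alpha}\bigr), \tag{19}$$
since the right side is $o(\omega)$ at infinity.

By Gronwall's inequality, $\mathcal R^u_\beta f\to\mathcal R^u_0f$ uniformly for continuous $f$ with compact support. Also, $\mathcal R_0^uf$ is continuous. Passing to the limit in $\sigma_\beta\mathcal R^u_\beta=\sigma_\beta$ with a compactly supported cutoff gives $\sigma\mathcal R^u_0\le\sigma$.

An irreducible recurrent kernel has a $\sigma$-finite subinvariant measure that is unique up to a constant factor, and this measure is invariant [14, Theorem 10.4.4]. By Lemma 2 and Theorem 2, this applies to $\mathcal R_0^u$. Hence all limit points $\sigma$ are invariant and proportional to one another.

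To fix the factor, let $f_0=\mathcal A^u_0h^\theta$. This function is continuous, and it satisfies (19) by Lemma 6. Lemma 3(a) gives $\pi_\beta^u(\mathcal A^u_\beta h^\theta)=0$. By the last assertion of Lemma 6,
$$\sigma_\beta(f_0)=\frac\beta m\,\sigma_\beta\bigl(\langle Me,\nabla h^\theta\rangle\bigr)=\theta\,\pi^u_\beta\bigl((w/L)^{\theta-1}\bigr)+O(\beta).$$
By the proof of Theorem 4, every limit point thus satisfies
$$\sigma(f_0)=\theta\,\mathbb E\,\mathsf W_u^{\theta-1}\in(0,\infty).$$
So the limit points coincide.

By invariance and Lemma 2, $\sigma(\partial\mathcal K_-)=0$ and $\sigma(\mathcal K_-)>0$. By (13), $\mathbb 1_{\mathcal K_-}$ satisfies (19). This completes the proof. ∎

## 6 Recurrence and transience when the slowest class has no negative jumps

The proof of Theorem 1(a) used the fact that a negative jump of the slowest class can clear the backlog under any control. We now remove these jumps. Suppose that
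$$m\ge2,\qquad\mu_1<\mu_2,\qquad\xi_1^-=0,\qquad\xi_i^->0\ \text{ for } i\ge2. \tag{20}$$
With $\gamma=\mu_1/(\mu_2-\mu_1)$, the formula for $\phi_\lambda$ gives
$$\Phi_{e_1}(y)\ge c(1+\|y\|)^{-\gamma}\qquad\nu\text{-a.e.} \tag{21}$$
Hence $\Lambda_{e_1}$ extends smoothly to a neighborhood of $0$, with $\Lambda_{e_1}(0)=0$ and
$$\zeta:=\Lambda_{e_1}'(0)=\int\bigl[\log\Phi_{e_1}(y)-W(y)\bigr]\nu(dy).$$
Both signs occur. By (4), $\zeta<0$ if $c_1^+$ is large. If $m=2$, the $c_i^\pm$ are fixed and $\mu_2/\mu_1\to\infty$, then $\zeta\to\infty$ by monotone convergence.

**Theorem 6.** *Assume (20), and let $\beta=0$.*

(a) *The process is null Harris recurrent under $e_m$. If $\zeta<0$, this holds under every $v\in\mathfrak U$.*

(b) *If $\zeta>0$, then under $e_1$ we have $\|X_t\|\to\infty$ almost surely, from every initial state.*

*Proof.* (a) The proof of Theorem 2 works in either case (C) or (G), and it needs only some $s\in(0,1)$ with $\Lambda(s)<0$. Such an $s$ exists for $\Lambda_{e_m}$, since $\Lambda_{e_m}(0+)=-c^-/\alpha$. It exists for $\Lambda_{e_1}$ when $\zeta<0$.

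(b) Work in case (C) with $u=e_1$, and write $\mathcal A=\mathcal A_0^{e_1}$ and $\Phi=\Phi_{e_1}$. Choose $s\in(0,\frac16)$ with $\Lambda(-s)<0$ and $15\gamma s<\alpha-1$. We show that
$$f:=h^{-s}+h^{-1/2}\chi_s$$
satisfies $\mathcal Af\le0$ on $\{h\ge h_0\}$, for some $h_0\geq2$.

For $p\in(0,1)$ we have $|\mathcal Ah^{-p}|\le C/h$. Indeed, $\langle b,\nabla h\rangle$ is bounded, and splitting at $\|y\|=h/2$ bounds the integrand of $\mathfrak Ih^{-p}$ by $Ch^{-1}\min\{\|y\|^2,\|y\|\}$. Also, $\chi_s\le C(\rho^2r^s+r^{s-2})$ by (7). The product rule and Lemma 5 therefore give, for large $h$,
$$\mathcal Af\le\mathcal Ah^{-s}-ch^{-1/2}\rho^2r^s+Ch^{-1/2}r^{s-\alpha}+\Xi, \tag{22}$$
where
$$\Xi(x)=\int\bigl[h(x+y)^{-1/2}-h(x)^{-1/2}\bigr]\bigl[\chi_s(x+y)-\chi_s(x)\bigr]\nu(dy).$$

First suppose that $\rho\ge r^{-1/5}$. The first factor in $\Xi$ is at most $C\min\{1,\|y\|\}$ in absolute value, so (8) gives $|\Xi|\le Cr^{s-1}$. Hence the first, third and fourth terms in (22) are at most $Ch^{-1}r^s$. For large $h$, either $\rho>\rho_0$, or $x\in\mathcal G$ and $h\asymp r$. In both situations $\rho^2\ge ch^{-2/5}$. The second term in (22) is then at most $-ch^{-9/10}r^s$, so $\mathcal Af\le0$ for large $h$.

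Now suppose that $\rho<r^{-1/5}$. For large $h$ we have $x\in\mathcal G$ and $h=w\asymp r$. Put $\Phi_x(y)=h(x+wy)/w$. By (9),
$$\Phi_x=\Phi=1+W\ \text{ on }c_0\mathcal B,\qquad|\Phi_x-\Phi|\le C_1w^{-1/5},\qquad\Phi_x\ge1/w,$$
for some constant $C_1$. If $\Phi\ge2C_1w^{-1/5}$, then $\Phi_x\ge\Phi/2$. Otherwise $\Phi_x\ge1/w\ge(\Phi/(2C_1))^5$. By (21), it follows that $\Phi_x(y)\ge c(1+\|y\|)^{-5\gamma}$ for $\nu$-a.e. $y$. Dominated convergence gives
$$w^{\alpha+s}\mathcal Ah^{-s}(x)=\int\bigl[\Phi_x^{-s}-1+sW\bigr]d\nu\longrightarrow\Lambda(-s)<0$$
as $h\to\infty$ in this region.

Since $h\ge1$ and $3s<\frac12$, we also have, for $\nu$-a.e. $y$,
$$h(x+wy)^{-1/2}\le(w\Phi_x(y))^{-3s}\le Cw^{-3s}(1+\|y\|)^{15\gamma s}.$$
Rescaling the integral and using (8), we obtain
$$|\Xi|\le Cw^{-\alpha-2s}\int\min\bigl\{\|y\|^2,\|y\|^{1+15\gamma s}\bigr\}\,\nu(dy)\le Cw^{-\alpha-2s}.$$
The third term in (22) obeys the same bound. So again $\mathcal Af\le0$ for large $h$.

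Thus $f(X_t)$, stopped on entering $\{h<h_0\}$, is a nonnegative supermartingale. From any point of $\{f<\epsilon\}$, the probability of ever entering $\{h<h_0\}$ is at most $\epsilon h_0^s$. Both sets are open and nonempty, since $f(ta_{e_1})\to0$ as $t\to\infty$ and $h(0)<2$. By Lemma 2(b), on the event $\{\liminf_{t\to\infty}\|X_t\|<\infty\}$ the process visits the first set and later the second. This event therefore has probability at most $\epsilon h_0^s$ for every $\epsilon>0$. ∎

## 7 Concluding remarks

Under (A3), and with unequal service rates, the scheduling control determines the critical behavior of these SDEs, although it does not affect the mean idleness. For constant controls we have obtained exact asymptotics. For other controls in $\mathfrak U$ we have obtained bounds whose exponents cannot be improved over that class.

The constant $C_u$ is characterized through the invariant measure at $\beta=0$, and we have no closed form for it. Theorem 6 does not decide the case $\zeta=0$ under $e_1$. Finally, all results concern the limiting SDE. It would be interesting to know how fast $\beta$ may decrease with the number of servers while the same exponents hold for the queueing systems.
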